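\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof}~}{\hfill$\Box$\medskip}

\begin{document}
\parskip 2pt

\title{Stable contract networks on oriented trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danilov and Karzanov reduced the stability problem for multilateral contracts with path independent (Plott) choice functions to the case of \emph{weak orders}, where an agent signs all of its best available contracts. We study which structures of coalitions guarantee stability in that case.

We prove that a stable system exists whenever the agents are the arcs of an oriented tree, the participants of each contract form a directed path, and the agents lying strictly inside some such path have weak orders. All other agents may have arbitrary Plott functions. For coalitions of at most three agents there is a converse. A structure has this tree form if and only if stability is guaranteed on all its substructures, for weak orders of the participants of trilateral contracts and Plott functions of the others. The obstructions form five explicit families. Finally, we find exactly which Plott functions can be admitted beside linear orders without losing existence on unimodular hypergraphs. A single tie can destroy it.
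\end{abstract}

\section{Introduction}

Many agreements pass through third parties. A worker joins a project through the firm that runs it, and a shipment needs the consent of every carrier on its route. Each of these parties has its own interests and can veto the deal. When can such contracts be concluded so that nobody wishes to drop one and no group wishes to add one?

Two classical theories give partial answers. The first one, going back to Gale and Shapley~\cite{GS}, admits very general preferences but only bilateral contracts. In a two-sided market a stable system exists for all path independent, or \emph{Plott}, choice functions~\cite{R,Bl,F}; see also~\cite{SSW}. The second one, based on Scarf's lemma~\cite{Sc}, admits multilateral contracts but needs linear orders. It gives existence on normal hypergraphs, and on unimodular ones when the agents have quotas~\cite{BGV,AF,BF,BCS}. For unrestricted preferences, existence is guaranteed only on acyclic structures~\cite{BH}.

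Danilov and Karzanov~\cite{DK} showed that any multilateral problem with Plott functions reduces to one with \emph{weak orders}, and proposed to analyze that case. The ties arising there cannot be broken arbitrarily, since an indifferent agent wants \emph{all} of its best contracts. Thus neither theory applies. This paper has three main results.

The first one is an existence theorem for \emph{network hypergraphs}, whose vertices are the arcs of an oriented tree and whose edges are directed paths (Theorem~\ref{tree}). Contracts may have any number of participants. Agents lying inside a path need weak orders, and the others may have any Plott functions. For a star this is the two-sided theorem. For linear orders it is the known existence theorem for network hypergraphs, recently made algorithmic by Chandrasekaran and Kalathur~\cite{CK} with the help of~\cite{PIM}.

The second result is a converse for coalitions of size at most three (Theorem~\ref{char}). Suppose we require existence on all substructures, with weak orders for participants of trilateral contracts and Plott functions for the others. Then the hypergraph must be a network one. The same converse holds for coalitions of any size if each agent belongs to at most two of them. Without one of these restrictions it is false.

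The third result determines the reach of Scarf's approach (Theorem~\ref{uni}). Existence on unimodular hypergraphs holds for a slight extension of quota functions, and it fails as soon as any other Plott function (with its restrictions) is admitted. For linear orders, Cs\'aji~\cite{Cs} showed that passing from network to unimodular hypergraphs makes stable systems PPAD-hard to find. We shall see that with one tie they may cease to exist.

\section{Basic notions and setting}

We use the model of~\cite{DK}. A \emph{market} consists of a finite set $I$ of agents, a finite set $C$ of contracts, a nonempty set $P(c)\subseteq I$ of participants of each contract $c$, and a choice function (CF) $f_i$ on $C(i)$ for each agent $i$. Here $S(i)$ denotes the set of contracts in $S\subseteq C$ that involve $i$. We write $A+x$ and $A-x$ for adding and removing an element.

A CF $f$ on $X$ is a \emph{Plott function} if $f(A\cup B)=f(f(A)\cup B)$ for all $A,B\subseteq X$. This is equivalent to the following two properties~\cite{AM}.

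\emph{Heredity}: if $A'\subseteq A$, then $f(A)\cap A'\subseteq f(A')$.

\emph{Outcast}: if $f(A)\subseteq A'\subseteq A$, then $f(A')=f(A)$.

\noindent The CFs of agents are always assumed to be non-empty-valued Plott functions.\medskip

\noindent\textbf{Definition.} A system (or network) of contracts $S\subseteq C$ is \emph{stable} if $f_i(S(i))=S(i)$ for all $i$, and each $c\notin S$ has a participant $i$ with $c\notin f_i(S(i)+c)$.\medskip

Put $D_f(A)=\{x\in X: x\in f(A+x)\}$ and call its elements \emph{desirable} at $A$. Then $S$ is stable if and only if it consists of exactly those contracts that are desirable for each participant $i$ at $S(i)$. For a Plott function we have:
\begin{itemize}
\item[\textbf{D1.}] $f(A)=A\cap D_f(A)$.
\item[\textbf{D2.}] If $A'\subseteq A$, then $D_f(A)\subseteq D_f(A')$.
\item[\textbf{D3.}] If $f(A)\subseteq A'\subseteq A$, then $D_f(A')=D_f(A)$.
\end{itemize}
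Indeed, \textbf{D1} is the definition, \textbf{D2} is Heredity, and \textbf{D3} follows from Outcast and $f(A+x)=f(f(A)+x)$.\medskip

\noindent\textbf{Example 1.} An agent with a partial order chooses the set $\max A$ of maximal elements of $A$. The same rule is used for a \emph{weak order}, given by a utility function. We say that $s$ \emph{beats} $c$ if a common participant strictly prefers $s$ to $c$. If all agents have such orders, $S$ is stable precisely when it consists of the contracts beaten by no member of $S$.\medskip

\noindent\textbf{Example 2.} Take a linear order on $X$ and positive integers $q(x)$ that do not increase from better elements to worse ones. Let the $t$-th best element $x$ of a menu be chosen if and only if $t\le q(x)$. We call this CF a \emph{sliding quota}. For constant $q$ it is the usual quota function.\medskip

The geometry of a market is described by a hypergraph $H=(I,E)$, whose edges are called \emph{coalitions}. A market is \emph{on $H$} if $P(c)\in E$ for all $c$; a coalition may carry several contracts or none. The \emph{trace} of $H$ on $J\subseteq I$ has the nonempty sets $e\cap J$, $e\in E$, as its coalitions.\medskip

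\noindent\textbf{Definition.} A market is \emph{admissible} if every participant of a contract with three or more participants has a weak order. A hypergraph is \emph{solvable} if every admissible market on any of its traces has a stable system.\medskip

For graphs, admissibility is no restriction, and the solvable graphs are the bipartite ones. The multilateral analogue of a bipartite graph turns out to be the following.\medskip

\noindent\textbf{Definition.} $H$ is a \emph{network hypergraph} if its agents can be identified with the arcs of an oriented tree so that every coalition is a directed path.

\section{The existence theorem}

Consider a market on a network hypergraph, with a fixed tree. An agent is an \emph{intermediary} if it belongs to some path $P(c)$ in which it is neither the first nor the last arc.

\begin{theorem}\label{tree}
If all intermediaries have weak orders, then a stable system exists.
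\end{theorem}

A trace of a network hypergraph is again a network one (contract the arcs outside $J$). Hence we obtain

\begin{corollary}\label{solv}
Every network hypergraph is solvable.
\end{corollary}

We will fold the tree from its leaves. The key fact is that a two-sided market, one side of which also has outside contracts, looks from the outside like a single Plott agent. The proof follows the fixed-point approach of Fleiner~\cite{F}.

\begin{lemma}\label{fold}
Let $X,Y$ be disjoint finite sets, $f$ a Plott function on $Y$, and $g$ a Plott function on $X\cup Y$. There is a Plott function $h$ on $X$, possibly taking empty values, with the following property. For every $A$ with $h(A)=A$ there is $B\subseteq Y$ such that
\begin{equation}\label{lift}
B=D_f(B)\cap D_g(A\cup B)\qquad\text{and}\qquad D_h(A)=X\cap D_g(A\cup B).
\end{equation}
\end{lemma}

\begin{proof}
For $A\subseteq X$ and $Z\subseteq Y$ put $\Phi_A(Z)=D_f(Y\cap D_g(A\cup Z))$. By \textbf{D2} this set grows with both $A$ and $Z$. By Tarski's theorem, $\Phi_A$ has a greatest fixed point $Z_A$, and $Z_A$ grows with $A$. Put
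$$
\Delta(A)=D_g(A\cup Z_A),\qquad h(A)=A\cap\Delta(A).
$$
The set $\Delta(A)$ shrinks as $A$ grows, so $h$ satisfies Heredity. We claim that
\begin{equation}\label{out}
h(A)\subseteq A'\subseteq A\quad\text{implies}\quad \Delta(A')=\Delta(A).
\end{equation}
Indeed, $g(A\cup Z_A)\subseteq A'\cup Z_A\subseteq A\cup Z_A$, so $D_g(A'\cup Z_A)=\Delta(A)$ by \textbf{D3}. Then $Z_A$ is a fixed point of $\Phi_{A'}$, whence $Z_A\subseteq Z_{A'}\subseteq Z_A$. This gives \eqref{out}, and with it Outcast for $h$.

Next, $D_h(A)=X\cap\Delta(A)$. For if $x\in h(A+x)$, then $x\in\Delta(A+x)\subseteq\Delta(A)$. And if $x\notin h(A+x)$, then \eqref{out} gives $\Delta(A)=\Delta(A+x)\not\ni x$.

Now let $h(A)=A$. Put $W=Y\cap\Delta(A)$ and $B=W\cap Z_A$. Since $Z_A=D_f(W)$, property \textbf{D1} gives $f(W)=B$ and $g(A\cup Z_A)=A\cup B$. By \textbf{D3}, $D_f(B)=Z_A$ and $D_g(A\cup B)=\Delta(A)$. This yields \eqref{lift}.
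\end{proof}

\noindent\textbf{Proof of Theorem~\ref{tree}.} If there is only one agent, its choice from $C$ is stable. So let there be at least two.\smallskip

\emph{Preparation.} Suppose that an arc $k=(u,v)$ is neither pendant nor an intermediary. Detach the subtree lying beyond $v$, reverse its arcs, and attach it at $u$ instead. A contract using $k$ and this subtree began with $k$; now it is a directed path ending with $k$. All other contracts remain directed paths too. The intermediaries do not change, pendant arcs stay pendant, and $k$ becomes pendant. So we may assume that all non-pendant arcs have weak orders.

Attach an idle agent, having no contracts, to a non-leaf node, and take its free end as the root. The following condition now holds and will be maintained: an arc has a weak order unless its end farther from the root is a leaf. We use induction on the number of arcs. When only the idle arc remains, the empty system is stable.\smallskip

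\emph{Folding.} Let $v$ be a non-leaf node farthest from the root, and $k$ the arc at $v$ on the way to the root. Then $k$ has a weak order. The other arcs at $v$ are pendant; call them \emph{local}. Reversing the whole tree if needed, assume that $k$ enters $v$.

Let $X=C(k)$, and let $Y$ consist of the remaining contracts that have a local participant. All participants of a contract in $Y$ are local; at most one of them enters $v$ and at most one leaves $v$. A contract in $X$ has at most one local participant, and that one leaves $v$. Let $f$ on $Y$ be the direct sum of the CFs of the entering local agents, and $g$ on $X\cup Y$ the direct sum of the CFs of the leaving ones. (A contract having no participant of the relevant kind is always accepted.) Take $h$ from Lemma~\ref{fold}.

Put $X'=D_h(\emptyset)$. By \textbf{D1} and \textbf{D3}, $h(A)\ne\emptyset$ for nonempty $A\subseteq X'$. Define
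$$
h'(A)=h(\max A),\qquad A\subseteq X',
$$
where $\max$ refers to the weak order of $k$. If $A'\subseteq A$ and $A'$ meets $h'(A)$, then $\max A'=A'\cap\max A$. Therefore Heredity and Outcast pass from $h$ to $h'$.

Delete the local agents and the contracts in $Y\cup(X-X')$, and give $k$ the CF $h'$. By induction, the resulting market has a stable system $S'$.\smallskip

\emph{Lifting.} Put $A=S'(k)$. From $h'(A)=A$ we get $A=\max A=h(A)$. Take $B$ as in \eqref{lift} and put $S=S'\cup B$. We check that a contract lies in $S$ if and only if it is desirable for all its participants.

The non-local agents hold the same contracts in $S$ and $S'$, so this is clear outside $X\cup Y$. For contracts in $Y$ it is the first equality in \eqref{lift}. A contract in $A$ is desirable for all its participants, since $A=\max A$ and $A\subseteq D_h(A)\subseteq D_g(A\cup B)$.

Conversely, let $x\in X$ be desirable for all its participants. Then $x\in D_h(A)\subseteq X'$, and $\max(A+x)$ is either $A+x$ or $\{x\}$. In both cases $x\in h'(A+x)$. So $x$ is desirable for all its participants in the folded market, and $x\in S'$. \hfill$\Box$\medskip

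\noindent\textbf{Example 3.} Partial orders are not enough for intermediaries. Take agents $1,0,2$ along a path and contracts $x,y,p$ on the coalitions $\{1,0\}$, $\{1,0,2\}$, $\{0,2\}$, respectively. Agent 1 prefers $x$ to $y$, and agent 2 prefers $y$ to $p$. Agent 0 prefers $p$ to $x$ and compares $y$ with neither. The three contracts beat one another cyclically, so no system is stable.

\section{Solvable structures of trilateral contracts}

We write $12$ for the coalition $\{1,2\}$, and so on. Consider five hypergraphs:
$$
\begin{array}{ll}
H_0: & 12,\ 23,\ 13;\\
H_1: & 123,\ 234,\ 12,\ 34,\ 45,\ 15;\\
H_2: & 123,\ 347,\ 12,\ 45,\ 15,\ 26,\ 67;\\
H_3: & 123,\ 1'2'3',\ \text{and } kk^*,\ k^*k' \text{ for } k=1,2,3;\\
H_4: & 123,\ 1'2'3',\ \text{and } kk' \text{ for } k=1,2,3.
\end{array}
$$
A \emph{stretching} of a hypergraph is obtained by replacing some of its pairs (possibly none) by paths that go through new agents and consist of an odd number of pairs. We say that $H$ \emph{contains} $K$ if $K$ arises from a trace of $H$ by deleting coalitions.

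\begin{theorem}\label{char}
Let all coalitions of $H$ have at most three members. The following are equivalent:

a) $H$ is solvable;

b) $H$ is a network hypergraph;

c) $H$ contains no stretching of $H_0,\dots,H_4$.

\noindent Moreover, if $H$ contains $H_4$ or a stretching of one of $H_0,\dots,H_3$, then some market on $H$ itself, with weak orders for all agents, has no stable system.
\end{theorem}

The theorem rests on two propositions, proved in Appendixes A and B.

\begin{prop}\label{bad}
Every stretching of $H_0,\dots,H_4$ carries an admissible market without stable systems. For $H_4$ and for all stretchings of $H_0,\dots,H_3$, weak orders suffice.
\end{prop}

\begin{prop}\label{struct}
If all coalitions of $H$ have at most three members and $H$ contains no stretching of $H_0,\dots,H_4$, then $H$ is a network hypergraph.
\end{prop}

\noindent\textbf{Proof of Theorem~\ref{char}.} The propositions give a)$\Rightarrow$c)$\Rightarrow$b), and Corollary~\ref{solv} gives b)$\Rightarrow$a). For the last assertion, take the market of Proposition~\ref{bad} on the trace on $J$. Extend each contract to a coalition of $H$, and let the agents outside $J$ be indifferent among all their contracts. This does not affect stability. \hfill$\Box$\medskip

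The same examples settle the case when every agent belongs to at most two coalitions, say a household and a firm. Let $H^*$ be the multigraph whose vertices are the coalitions and whose edges are the agents belonging to two of them.

\begin{corollary}
Let every agent belong to at most two coalitions, of arbitrary sizes. Then $H$ is solvable if and only if it is a network hypergraph, and if and only if $H^*$ is bipartite and outerplanar.
\end{corollary}

\begin{proof}
An odd cycle in $H^*$ gives a stretching of $H_0$. A non-outerplanar graph contains a subdivision of $K_{2,3}$ or $K_4$, and a bipartite subdivision of $K_4$ contains one of $K_{2,3}$. A bipartite subdivision of $K_{2,3}$ gives a stretching of $H_3$ or $H_4$. So $H^*$ is bipartite and outerplanar when $H$ is solvable.

Conversely, let $H^*$ be such. Add the agents lying in only one coalition as pendant edges, and color the vertices black and white. Draw the vertices on a circle and the edges, without crossings, inside it. The regions of the disc form a tree with one arc across each edge. Direct the arc so that the black end of that edge is on its left. The arcs around any vertex then form a directed path. So $H$ is a network hypergraph, and Corollary~\ref{solv} applies.
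\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{char} has two limitations. First, on proper stretchings of $H_4$ our examples give partial orders to some purely bilateral agents. We do not claim that weak orders suffice there.

Second, the bound on the size of coalitions cannot be dropped. The hypergraph $12,23,34,14,1234$ is not a network one, but it is solvable. Its proper traces and its four pairs form network hypergraphs, so only markets using the coalition $1234$, and hence weak orders, need attention. Take a stable system for the pairs. If it leaves some contracts on $1234$ unbeaten, take a Pareto maximal one among them. The contracts giving their participants the same utilities as this one form a stable system. We leave the description of all solvable hypergraphs open.

\section{Unimodular structures}

A hypergraph is \emph{unimodular} if its incidence matrix is totally unimodular. Network hypergraphs are unimodular. Scarf's lemma implies that \emph{a market on a unimodular hypergraph has a stable system if all agents have quota functions} (\cite{BF}; see \cite[Section 2.2]{BCS}). Among Plott functions this result has only one small extension.

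\begin{theorem}\label{uni}
a) A market on a unimodular hypergraph has a stable system if all agents have sliding quotas.

b) Let $f$ be a non-empty-valued Plott function that is not a sliding quota. Then there is a market without stable systems, on a unimodular hypergraph, in which one agent has a restriction of $f$ and all others have linear orders.
\end{theorem}

We need the following description, proved in Appendix C.

\begin{prop}\label{exch}
A non-empty-valued Plott function $f$ is a sliding quota if it has the property

\textbf{E.} If $x,y\in f(M)$ are distinct and $x\notin f(M+p)$, then $y\in f(M+p)$ and $x\in f(M+p-y)$.
\end{prop}

\noindent\textbf{Proof of Theorem~\ref{uni}.} We start with an observation. Let agent $i$ have the CF $g$, and let $A$ be a set of contracts involving $i$ alone. If $S$ is stable, no contract of $A-S$ is desirable at $S(i)$. Then $g(A\cup S(i))\subseteq S(i)$, and $D_g(S(i))=D_g(A\cup S(i))$ by \textbf{D3}. Hence $S-A$ is stable in the market where $A$ is deleted and $i$ has the CF
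$$
g^A(U)=U\cap g(A\cup U).
$$
Note also that adding one-element coalitions preserves unimodularity.

a) For an agent with a sliding quota $q$, put $Q=\max q$. Insert a set $A$ of new contracts involving this agent alone into its order, so that exactly $Q-q(x)$ of them precede each $x$. If $g$ is the function with quota $Q$, then $g^A$ is the given CF. Do this for all agents and apply the result quoted above.

b) By Proposition~\ref{exch}, property \textbf{E} fails for some $M,x,y,p$. By Outcast, $p\in f(M+p)$. Put $A=M-x-y$ and consider $f^A$ on $\{x,y,p\}$. By the observation, it suffices to find a unimodular market without stable systems in which one agent has $f^A$ and the others have linear orders.

Suppose that $y\in f(M+p)$, so that $x\notin f(M+p-y)$. By Heredity, $f^A$ is given by the partial order with the single relation $p>x$. Use Example 3.

Suppose that $y\notin f(M+p)$. By Outcast, $f(M+p-x)=f(M+p-y)=f(M+p)$. So $f^A$ is given by the weak order $p>x\sim y$. This is the order of agent 4 in the market on $H_1$ from Appendix A, where all other orders are linear. It remains to see that $H_1$ is unimodular. Regard $12,123,234,34$ as consecutive arcs of a directed path, and let $45$ enter and $15$ leave its middle node. The coalitions of each agent form a directed path in this tree. So the transposed incidence matrix is that of a network hypergraph. \hfill$\Box$

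\section*{Appendixes}
\appendix

\section{Proof of Proposition~\ref{bad}}

In each case we assume that $S$ is stable and derive a contradiction. Unless stated otherwise, each coalition carries one contract, which has the same name. `Beaten' means beaten by a member of $S$.\medskip

\noindent\emph{The hypergraph $H_0$.} Let the three contracts beat one another cyclically.\medskip

\noindent\emph{The hypergraph $H_1$.} Take the orders
$$
\begin{array}{lll}
1:\ 123>15>12, & 2:\ 12>234>123, & 3:\ 234>123>34,\\
4:\ 34>234\sim45, & 5:\ 45>15. &
\end{array}
$$
If $34\in S$, then $45,234,123\notin S$, so $15\in S$ and $12\notin S$. But then $123$ is unbeaten. Hence $34\notin S$, $45\in S$ and $15\notin S$.

If $12\in S$, then $234,123\notin S$, and $34$ is unbeaten. If $12\notin S$, then $234\in S$ and $123\notin S$, and $12$ is unbeaten.\medskip

\noindent\emph{The hypergraph $H_2$.} Put two contracts $b,b'$ on $347$ and take the orders
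$$
\begin{array}{llll}
1:\ 123>15>12, & 2:\ 12>123\sim26, & 3:\ b'>123>b, & 4:\ b>b'\sim45,\\
5:\ 45>15, & 6:\ 26>67, & 7:\ b>67>b'. &
\end{array}
$$
The preceding argument applies with $b,b'$ in place of $34,234$. One only has to note that if $b\notin S$, then
$$
12\in S\iff 26\notin S\iff 67\in S\iff b'\notin S.
$$

\noindent\emph{The hypergraph $H_3$.} The coalition $123$ carries three contracts, whose utility vectors are the cyclic shifts of $(2,3,5)$. The coalition $1'2'3'$ carries the cyclic shifts of $(3,2,4)$. For each $k$ there are four more contracts, ranked by $k^*$ as $r_1>r_2>r_3>r_4$. For odd $t$, the contract $r_t$ lies on $kk^*$ and has utility $t$ for $k$. For even $t$, it lies on $k^*k'$ and has utility $t$ for $k'$.

The system $S$ has at most one contract on each triple. If $r_t\in S$ and $t>1$, then $r_{t-1}$ must be beaten by a trilateral contract. Up to cyclic symmetry there are four cases.

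1) $S$ has no trilateral contracts. Then it contains only contracts $r_1$, and the contracts on $1'2'3'$ are unbeaten.

2) The only one is $(2,3,5)$. Then $1',2',3'$ get at most $2,2,4$, and $(3,2,4)$ is unbeaten.

3) The only one is $(3,2,4)$. Then $1,2,3$ get at most $3,1,3$, and $(5,2,3)$ is unbeaten.

4) $S$ contains $a=(2,3,5)$ and a contract $b$ on $1'2'3'$. If $b$ is $(3,2,4)$ or $(4,3,2)$, take $k=1$. Then $r_1,r_2$ are beaten, so $r_3\in S$; but $r_3$ beats $a$. If $b=(2,4,3)$, take $k=3$. Then $r_1,r_2,r_3$ are beaten, so $r_4\in S$; but $r_4$ beats $b$.\medskip

In these four markets every pair has a member with a linear order. So their stretchings are covered by repeated use of the next lemma.

\begin{lemma}
Suppose that a market with weak orders has no stable system, $kj$ is a coalition, and $k$ has a linear order. Replace $kj$ by the pairs $km,\ m\bar k,\ \bar kj$. The new hypergraph carries a market without stable systems in which $k,m,\bar k$ have linear orders and the other agents keep their orders.
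\end{lemma}

\begin{proof}
Let $c_1>\dots>c_n$ be the order of $k$; we may assume $n\ge1$. Move the contracts on $kj$ to $\bar kj$. Then each $c_t$ involves exactly one of $k,\bar k$. Add a \emph{shadow} of $c_t$, also of index $t$, between the other one and $m$. The agents $k,\bar k$ prefer smaller indices, and $m$ prefers larger ones.

Let $S$ be stable in the new market. Then $S$ contains a shadow. Otherwise the shadow of the contract $c_t\in S$ with least $t$ (or any shadow, if there is no such $c_t$) is unbeaten. As $m$ has a linear order, the shadow in $S$ is unique. Let it have index $r$ and be held by $i\in\{k,\bar k\}$. The other agent $i'$ of these two holds some $c_l$, or nothing, in which case put $l=n+1$.

Let $t<l$. If $c_t$ involves $i'$, it is not beaten at $i'$. If $c_t$ involves $i$, then its shadow is outside $S$ and is not beaten at $i'$. So the shadow is beaten at $m$, which means $t<r$, and $c_t$ is not beaten at $i$. In both cases $c_t$ is beaten at an agent other than $k,\bar k$. Therefore $S$ without its shadow is stable in the old market, a contradiction.
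\end{proof}

\noindent\emph{The stretchings of $H_4$.} Both triples carry the cyclic shifts of $(2,1,0)$. Along the path from $k$ to $k'$ put a \emph{lane} of contracts $c_0,\dots,c_{2n}$, one on each pair. The contract $c_0$ has utility 0 for $k$, and $c_{2n}$ has utility 2 for $k'$. Put a second such lane in the opposite direction. An inner agent of the path prefers $c_t$ to $c_{t+1}$ within a lane, and does not compare different lanes. For $H_4$ itself there are no inner agents, so all orders are weak.

Let $x_i$ be the utility in $S$ of a member $i$ of a triple ($-\infty$ if $S(i)$ is empty). Membership in $S$ alternates along a lane, so $c_{2n}\in S$ if and only if $x_k\le0$. This gives two facts, which also hold with $k$ and $k'$ exchanged:

(i) if $x_k\le0$, then $x_{k'}=2$;

(ii) if $x_k>0$ and $x_{k'}>0$, then $k'$ holds a trilateral contract.

Suppose that $S$ has a trilateral contract, say $(2,1,0)$ on $123$. Since $x_2=1$, fact (i) forces $x_{2'}>0$. By (ii), $S$ has a contract on $1'2'3'$. Since $x_3=0$, we have $x_{3'}=2$. So this contract is $(1,0,2)$, contrary to $x_{2'}>0$.

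Thus $S$ has no trilateral contracts. By (ii), some triple has two members with utility at most 0. The shift giving 2 to its third member is unbeaten. This completes the proof of Proposition~\ref{bad}. \hfill$\Box$

\section{Proof of Proposition~\ref{struct}}

Let $G$ be the bipartite incidence graph of $H$. Its nodes are the agents and the coalitions, and coalitions have degree at most three. We allow repeated coalitions, so as to pass freely to induced subgraphs. For an agent $k$, the set $N[k]$ consists of $k$ and its coalitions. For a path or cycle $P$, let $|P|$ be the number of coalitions on it.

A \emph{hole} is an induced cycle, possibly of length four. Since $H$ contains no stretching of $H_0$, \emph{every hole has an even number of coalitions}. A \emph{theta} is an induced subgraph formed by three internally disjoint paths between two non-adjacent nodes. We use two standard consequences of this parity condition.
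\begin{itemize}
\item[\textbf{P1.}] The ends of a theta are both agents or both coalitions. Otherwise its paths have odd lengths, two of which are congruent modulo 4.
\item[\textbf{P2.}] No node outside a hole has exactly three neighbors on it. Otherwise the lengths of the three resulting holes add up to the length of the given one plus 6.
\end{itemize}
In a theta between two coalitions, call a path \emph{short} if it has length 2. A theta between coalitions with no short path is a stretching of $H_3$ or $H_4$.

A coalition $\{a,b,c\}$ is \emph{asteroidal} if any two of its members are joined by a path avoiding $N[k]$, where $k$ is the third member. The absence of such triples is a form of the separation condition for graphic matroids due to Fournier~\cite{Fo} (see also Mighton~\cite{M}). The first lemma below follows Tutte's method of bridges~\cite{T}. The two lemmas together prove the proposition.

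\begin{lemma}
If no coalition is asteroidal, then $H$ is a network hypergraph.
\end{lemma}

\begin{proof}
We use induction on the number of agents. If there are no triples, then $H$ is a bipartite graph (perhaps with one-element coalitions), and a star represents it. Otherwise some triple has a member $k$ such that $G-N[k]$ is disconnected. Let $Q_1,\dots,Q_m$ be its components; each contains an agent.

By induction, the trace of $H$ on $k$ and the agents of $Q_t$ is represented by a tree $T_t$. The agents of $Q_t$ are connected by coalitions avoiding $k$, so they all lie on one side of the arc $k$.

Call two components \emph{linked} if some coalition has members in both. Such a coalition consists of $k$ and one agent from each. Suppose that distinct components form a cycle of odd length $n$, linked by coalitions $d_1,\dots,d_n$. Join each two consecutive $d_j$ by a shortest path through their common component. This path forms a hole with $k$, so it has an even number of inner coalitions. The $n$ paths together form a hole with an odd number of coalitions, which is impossible.

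So the components can be colored in two colors, with linked ones colored differently. Reverse some of the trees so that $Q_t$ lies at the tail of $k$ for the first color, and at its head for the second one. Identify all copies of $k$. Every coalition is now a directed path.
\end{proof}

\begin{lemma}
If some coalition is asteroidal, then $H$ contains a stretching of one of $H_1,\dots,H_4$.
\end{lemma}

\begin{proof}
Replace $G$ by a minimal induced subgraph having an asteroidal coalition $z=\{a,b,c\}$. Let $P_a$ be an induced path from $b$ to $c$ avoiding $N[a]$, and define $P_b,P_c$ similarly. These paths cover $G-z$. Each forms a hole with $z$, so $|P_a|,|P_b|,|P_c|$ are odd. Each of $a,b,c$ has degree 1 or 2 in $G-z$.\medskip

\noindent\emph{Case 1: all three degrees are 2.} Let $e\in P_c$ and $e'\in P_a$ be the two neighbors of $b$ in $G-z$. Say that two sets of nodes \emph{touch} if they meet or are joined by an edge. The sets $P_c-\{b,e\}$ and $P_a-b-N[c]$ do not touch. Otherwise some path from $a$ to $b$ avoids both $N[c]$ and $e$, and $e$ can be deleted. Similarly, $P_a-\{b,e'\}$ and $P_c-b-N[a]$ do not touch.

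It follows that $P_a$ and $P_c$ share only $b$. It also follows that a coalition on $P_c$ containing an inner agent of $P_a$ must be $e$ and must contain $a$. The same holds for any two of the paths. So the three paths form a cycle, and each chord of it joins the \emph{only} coalition of one path to an inner agent of another.

This cycle has an odd number of coalitions, so it has a chord. Say $e=\{a,b,x\}$ with $x$ inside $P_a$. The segment $P_a[b,x]$ forms a hole with $e$, so $|P_a[b,x]|$ is odd.

A second chord could only come from a single coalition $d=\{a,c,y\}$ of $P_b$, with $y$ inside $P_a$. Then $|P_a[y,c]|$ is odd and $|P_a[b,y]|$ is even. So the segment between $x$ and $y$ has an odd number of coalitions. Together with $e,a,d$ it forms a hole of the wrong parity. Hence the chord is unique, and $G$ is a stretching of $H_1$, with $(c,a,b,x)$ in the role of $(1,2,3,4)$.\medskip

\noindent\emph{Case 2: some degree is 1.} We first find a theta between $z$ and another coalition $w$ with at most one short path.

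Suppose that $b$ has degree 1, with neighbor $w$, while $a$ has degree 2. Then $w$ lies on both $P_a$ and $P_c$, so $a,c\notin w$. The neighbor of $a$ on $P_b$ lies on neither $P_a$ nor $P_c$. It cannot be deleted, so $P_a-\{b,w\}$ and $P_c-\{b,w\}$ do not touch. Thus $z,P_a,P_c$ form the required theta.

Suppose that all three degrees are 1. Take a minimal connected induced subgraph of $G-z$ containing $a,b,c$. It consists of an induced path $P$ from $a$ to $c$ and a shortest path from $b$ to a node having a neighbor on $P$. That neighbor $w$ is unique, since the nodes between two such neighbors could be deleted. Adding $z$ gives a theta, and $w$ is a coalition by \textbf{P1}. It cannot contain both $a$ and $b$, since then $P_b$ would pass through $w\in N[b]$. The same goes for the other two pairs.

If the theta has no short path, we are done. Otherwise rename $a,b,c$ so that the short path is $z,a,w$. Let $w=\{a,u,v\}$. The interiors of the other two paths are a path $L$ from $b$ to $u\ne b$ and a path $L'$ from $c$ to $v\ne c$.

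Because of $P_a$, there is a path $R$ outside the theta and $N[a]$ whose first node $r$ has a neighbor in $L$ and whose last node $r'$ has a neighbor in $L'$. Take $R$ shortest. Then no other node of $R$ has neighbors in $L$ or $L'$, respectively. By minimality, the theta and $R$ cover $G$.

Suppose that $r$ has two or more neighbors in $L$. It is not adjacent to $c$, for otherwise it is a coalition with exactly three neighbors on the hole $z,L,w,L'$, contrary to \textbf{P2}. So we can reroute $L$ through $r$ and delete the nodes between its extreme neighbors, keeping $z$ asteroidal. This contradicts minimality. Hence $r$ has one neighbor $x\in L$, and similarly $r'$ has one neighbor $y\in L'$.

Thus $G$ is a subdivision of $K_4$ with branch nodes $z,w,x,y$. Since $G-a$ is a theta, \textbf{P1} leaves two possibilities.

Let $x,y$ be coalitions. The hole $z,L,w,a$ has a coalition besides $z,w,x$. By the symmetry between $z$ and $w$, assume that it lies between $z$ and $x$. Deleting the part of $L'$ after $y$ leaves a theta between $z$ and $x$ with no short path.

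Let $x,y$ be agents. The cycles $z,L[b,x],R,L'[y,c]$ and $z,L',w,a$ are holes. Therefore the cycle
$$
a,\ z,\ L[b,x],\ R,\ L'[y,v],\ w
$$
has an odd number of coalitions and must have a chord. This means that $y=c$ or $x=u$. Symmetrically, $x=b$ or $y=v$. As $b\ne u$ and $c\ne v$, the pair $(x,y)$ is $(b,c)$ or $(u,v)$. In either case $|L|,|L'|$ are even and $|R|$ is odd, so $G$ is a stretching of $H_2$.
\end{proof}

\section{Plott functions and sliding quotas}

Here we prove Proposition~\ref{exch}. Let $f$ be a CF on $X$ as in its statement. Write $c\succ d$ if $c$ is chosen and $d$ is rejected from some menu containing both.

\begin{lemma}
The relation $\succ$ is a strict partial order.
\end{lemma}

\begin{proof}
Suppose that $c\succ d$ and $d\succ c$. For menus containing $c$ and $d$, put $s(M)=f(M)\cap\{c,d\}$. Take $M,M'$ with $s(M)=\{c\}$, $s(M')=\{d\}$ and the smallest symmetric difference. By Heredity there are $a\in M-M'$ and $a'\in M'-M$. Put $K=M-a+a'$.

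Heredity and minimality give $s(M-a)=\{c,d\}$ and $s(M+a')=\emptyset$, and minimality gives $s(K)\ne\{c\}$. By \textbf{E}, one new element never displaces two chosen ones. So $s(K)$ is neither $\emptyset$ nor $\{c,d\}$, and $s(K)=\{d\}$. By Outcast, $a'\in f(K)$. Now \textbf{E}, applied to $K$ with $(x,y,p)=(d,a',a)$, gives $d\in f(M)$. This contradiction shows that $\succ$ is asymmetric.

Let $c\succ d\succ e$, and let $M$ witness $c\succ d$. In $M+e$ the element $d$ is rejected, and by asymmetry so is $e$. Then $f(M+e)=f(M)\ni c$, whence $c\succ e$.
\end{proof}

Let $q(x)$ be the least size of a set $M\not\ni x$ with $x\notin f(M+x)$, and put $q(x)=|X|$ if there is no such set. Since $f$ is non-empty-valued, $q(x)\ge1$.

\begin{lemma}
If $f(N)=N$, then $|N|\le q(x)$ for all $x\in N$.
\end{lemma}

\begin{proof}
Suppose that $q_0=\min_{x\in N}q(x)<|N|$. Consider the pairs $(x,M)$ with $x\in N-M$, $|M|=q_0$ and $x\notin f(M+x)$, and take one with the largest $|M\cap N|$. By Heredity there is $p\in M-N$. By counting there is $y\in N-M-x$. Put $K=M-p+x+y$.

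Both $x$ and $y$ are chosen from $K$, since otherwise $(x,K-x)$ or $(y,K-y)$ would be a better pair. By Heredity, $x\notin f(K+p)$. Now \textbf{E} gives $x\in f(K+p-y)=f(M+x)$, a contradiction.
\end{proof}

Let $c\in f(A)$ and $d\in A-f(A)$. Then $d\notin f(f(A)+d)$ by Outcast, and the last lemma applies to $f(A)$. Hence
$$
q(d)\le|f(A)|\le q(c).
$$
In particular, $c\succ d$ implies $q(c)\ge q(d)$. Order $X$ by decreasing $q$, breaking ties by a linear extension of $\succ$. This order extends $\succ$, so $f(A)$ is an initial segment of $A$. Let $x$ be the $t$-th best element of $A$. If $x$ is chosen, then $t\le|f(A)|\le q(x)$. If $x$ is rejected, then $t>|f(A)|\ge q(x)$. So $f$ is a sliding quota. \hfill$\Box$

\end{document}
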